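# Distance-Preserving Graph Coarsening in Gromov–Wasserstein Space Requires Superpolynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When graph coarsening is applied to a whole dataset, a natural goal is to retain the Gromov–Wasserstein (GW) distances between its members. For $M$ points in Euclidean space, the analogous goal is met in $O(\log M)$ dimensions. We show that for $M$ weighted graphs, even polynomially many nodes do not suffice. For every fixed distortion, some datasets need $M^{\Omega(\log M)}$ nodes. The bound applies to every method, including methods that inspect the entire dataset and synthesize arbitrary edge weights and node masses. It persists for weights in $[0,1]$ and a constant additive error. It also implies that some datasets of only $N^{o(1)}$ graphs on $N$ nodes cannot be reduced below $N^{1-\varepsilon}$ nodes. In contrast, any $M$ graphs compared through 0/1 adjacency matrices can be replaced by weighted graphs on $O(M^2)$ nodes with exactly the same distances. The proof also gives a superpolynomial lower bound for a question of Naor on compressing collections of measures in the 2-Wasserstein distance.

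## 1. Introduction

Learning from a collection of graphs becomes expensive when the graphs are large. Graph coarsening lowers this cost by substituting a small graph for each large one. In classification, regression and retrieval, much of the relevant information lies in how the graphs are positioned relative to one another, and a good substitution should retain these positions.

Chen et al. (2023) turned this requirement into an objective: the GW distance between two coarsened graphs should be close to the distance between the originals. They bounded the change in terms of graph spectra and optimized the bound by weighted kernel $K$-means. Their bound contains terms that no choice of partition affects. This raises the question of how small the graphs can be made by *any* method that preserves the distances.

There are reasons to expect a favorable answer. The distances among $M$ graphs are just $\binom M2$ numbers, and each graph on $n$ nodes has about $n^2/2$ free parameters. In $\ell_p$, any $M$ points fit isometrically into $\binom M2$ dimensions (Ball, 1990). In $\ell_2$, on which the GW distance is modeled, $O(\log M)$ dimensions suffice up to a small distortion (Johnson & Lindenstrauss, 1984). One might therefore hope that coarsening the graphs jointly, with learned weights, always reaches a size polynomial in $M$.

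We show that this is impossible. Our contributions are as follows.

- For every fixed distortion, we construct $M$ graphs whose distances cannot be reproduced with fewer than $M^{c\log M}$ nodes. The graphs have uniform masses and signless Laplacian similarities, as in the framework of Chen et al. (2023). For these datasets the bound is tight up to the constant $c$.

- We derive three further lower bounds: for almost incompressible datasets, for bounded weights with additive error, and for measures under the 2-Wasserstein distance.

- We identify two regimes in which small graphs do exist. A bounded range of integer similarities allows polynomial size at constant distortion, and logarithmic distortion allows sublogarithmic size.

## 2. Related Work

Most coarsening methods in machine learning preserve spectral information about one graph (Loukas, 2019; Jin et al., 2020). Other methods learn the weights of the small graph (Cai et al., 2021) or synthesize it from scratch (Jin et al., 2022). The approximation of a single space in the GW distance is studied by Mémoli et al. (2018), and Beier & Eckstein (2026) obtain its sharp rates for Euclidean data. Lower bounds for that problem do not apply to ours, because a small graph may be far from its original while all pairwise distances remain correct.

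Our question belongs to metric dimension reduction. Naor (2018, Question 32) asks how small a support suffices to reproduce the Wasserstein distances among $M$ measures, and records a polynomial lower bound for $W_1$. A polynomial lower bound is also known for the dimension of subsets of $\ell_1$ (Brinkman & Charikar, 2005). The result closest in spirit to ours is due to Regev & Vidick (2019). They force algebraic relations by metric constraints and obtain an exponential lower bound in the nuclear norm, at distortion $1+M^{-O(1)}$. We know of no earlier superpolynomial lower bound on the number of nodes for $\mathrm{GW}_2$, or of atoms for $W_2$.

Several of our tools are borrowed. Andoni et al. (2018) lift Markov chains through optimal couplings to study Markov type (Ball, 1992), and they embed square roots of arbitrary finite metrics almost isometrically in Wasserstein space. Our graphs use the parity gadgets of Cai et al. (1992). Our measures are uniform on cosets, as in Khot & Naor (2006). The resolvent argument of Lemma A.2 comes from Kipnis & Varadhan (1986). The final rank bound is a relative of the lower bound for two-query locally decodable codes (Kerenidis & de Wolf, 2004). It can also be viewed as a nonlinear counterpart of the recent matrix rigidity bounds at superlogarithmic rank (Alman, 2026; CharRigid, 2026).

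## 3. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector or matrix $V$. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 Graphs and the Gromov–Wasserstein distance

A *network* $G$ on $N$ nodes consists of a real $N\times N$ similarity matrix $\mathbf S$ and a probability vector $\mathbf m$ of positive node masses. For networks $G$ and $G'$,

$$
\mathrm{GW}_p^p(G,G')=\min_{\mathbf T}\sum_{i,j,i',j'}|S_{ij}-S'_{i'j'}|^p\,T_{ii'}T_{jj'},
$$

where $\mathbf T$ ranges over the couplings of $\mathbf m$ and $\mathbf m'$. For $p\ge1$, $\mathrm{GW}_p$ is a pseudometric (Chowdhury & Mémoli, 2019). We abbreviate $\mathrm{GW}_2$ to $\mathrm{GW}$.

A *standard graph* is a connected undirected graph with a nonnegative weight matrix $\mathbf A$, loops allowed. It has uniform masses, and its similarity matrix is the signless Laplacian $\operatorname{diag}(\mathbf A\mathbf 1)+\mathbf A$. Every symmetric, entrywise positive, diagonally dominant matrix arises in this way and is positive semidefinite (PSD).

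### 3.2 Datasets and their surrogates

A *dataset* is a finite family of networks. Its *size* is the largest number of nodes of a member.

**Definition 3.1 (Surrogate).** A dataset $(H_x)_{x\in X}$ is an *$\alpha$-surrogate* of $(G_x)_{x\in X}$ if, for some $\lambda>0$ and all $x,x'\in X$,

$$
\lambda\,\mathrm{GW}(G_x,G_{x'})\le \mathrm{GW}(H_x,H_{x'})\le\alpha\lambda\,\mathrm{GW}(G_x,G_{x'}).
$$

No relation between $H_x$ and $G_x$ is required. A lower bound on the size of surrogates therefore covers hard partitions, soft assignments, learned weights and synthetic graphs, with unlimited computation.

## 4. The Size of Distance-Preserving Coarsenings

Section 4.1 states the lower bounds, and Section 4.2 gives two complementary upper bounds. The construction is in Section 5, and the remaining proofs are in the appendices.

### 4.1 Lower bounds

**Theorem 4.1 (Superpolynomial size).** *Let $\alpha\ge1$ and $\log M\ge C\alpha^8$. There is a dataset of at most $M$ standard graphs, of size at most $\exp(C\alpha^{-8}\log^2M)$, such that every $\alpha$-surrogate has size at least*

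$$
\exp\big(c\,\alpha^{-8}\log^2M\big).
$$

*Remark.* (i) The bound is superpolynomial whenever $\alpha=o((\log M)^{1/8})$. (ii) The dataset is its own surrogate, so its optimal surrogate size is $\exp(\Theta(\alpha^{-8}\log^2M))$. (iii) The required number of nodes far exceeds the number of distances. The obstruction lies in the compatibility of the optimal couplings, and counting parameters cannot detect it.

In practice, coarsening is measured against the original number of nodes. The next theorem shows that a comparatively tiny number of graphs can rule out every fixed polynomial saving.

**Theorem 4.2 (Incompressible datasets).** *For every $\alpha\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C_{\alpha,\varepsilon}$ with the following property. For infinitely many $N$, some dataset of size $N$ with at most $\exp(C_{\alpha,\varepsilon}\sqrt{\log N})$ members has no $\alpha$-surrogate of size less than $N^{1-\varepsilon}$.*

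The phenomenon does not depend on large weights or on very small distances.

**Theorem 4.3 (Additive error).** *There is an absolute constant $\varepsilon_0>0$ such that, for all large $M$, there are at most $M$ networks $G_x$ with symmetric similarities in $[0,1]$ and the following property. Every dataset $(H_x)$ satisfying*

$$
|\mathrm{GW}(H_x,H_{x'})-\mathrm{GW}(G_x,G_{x'})|\le\varepsilon_0\quad\text{for all }x,x'
$$

*has size at least $M^{c\log M}$.*

The same argument applies to Naor's question for $p=2$.

**Theorem 4.4 (Wasserstein distance).** *Let $\alpha\ge1$ and $\log M\ge C\alpha^8$. There are at most $M$ finitely supported probability measures on a Euclidean space with the following property. If finitely supported probability measures on any Euclidean space reproduce their $W_2$ distances with distortion $\alpha$, then one of these measures has at least $\exp(c\,\alpha^{-8}\log^2M)$ atoms.*

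### 4.2 When small surrogates exist

**Proposition 4.5.** *Consider any dataset of $M\ge2$ networks.*

1. *If all similarities lie in $\{0,1,\dots,w\}$, where $w\ge1$, then it has a $\sqrt w$-surrogate of size $O(M^2)$ consisting of standard graphs.*
2. *In every case it has an $O(\log M)$-surrogate of size $O(\sqrt{\log M})$.*

*Remark.* (i) Similarities in $\{0,1\}$ thus allow exact preservation at polynomial size, whereas similarities in $[0,1]$ do not even allow a small constant additive error. (ii) Part 2 is a direct consequence of Bourgain's embedding theorem. With Theorem 4.1, it shows that the worst-case distortion achievable at any fixed polynomial size lies between constant multiples of $(\log M)^{1/8}$ and $\log M$.

## 5. Encoding a Machine with Memory in GW Distances

The distances in our dataset record how far a particle travels under a short sequence of commands. Some commands consult a hidden memory. We show that the optimal couplings of any surrogate must imitate this memory, which they can store only in pairs of nodes. The number of graphs depends on the number of short command sequences, and this is much smaller than the number of memory states.

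### 5.1 Assignment costs as GW distances

The first lemma lets us design distances without handling graphs directly.

**Lemma 5.1.** *Let $(Y,\rho)$ be a finite metric space with $|Y|\ge2$, let $\varphi:Y\to\mathbb R$, and let $(Y_x)_{x\in X}$ be finitely many subsets of $Y$ of the same cardinality $q\ge1$. There are standard graphs $G_x$ on $N\le Cq|Y|^2$ nodes such that*

$$
\mathrm{GW}^2(G_x,G_{x'})=\min_{\sigma}\frac1q\sum_{y\in Y_x}\Big[\rho(y,\sigma y)+\big(\varphi(y)-\varphi(\sigma y)\big)^2\Big],\tag{1}
$$

*where $\sigma$ ranges over the bijections $Y_x\to Y_{x'}$.*

### 5.2 The machine and the dataset

Given $\alpha$, put $K=\lceil2\cdot10^6\alpha^2\rceil$ and choose an even integer $t\ge1000K^2$. Set

$$
r=2t^2,\qquad d=2^t,\qquad \eta=10^{-3},\qquad B=\eta\sqrt K\ge\sqrt2\,\alpha .
$$

For $b,s\in\mathbb F_2^r$, write $\chi_b(s)=(-1)^{\langle b,s\rangle}$. We fix the following objects, whose existence is verified in Appendix A.1.

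- $\mathcal A\subset\mathbb F_2^r$ is a set of $d$ *addresses*, any $2t$ of which are linearly independent.
- $\mathcal S$ is a list of $8^t$ vectors in $\mathbb F_2^r$ with $|\mathbb E_{s\in\mathcal S}\chi_b(s)|\le2^{-t-1}$ for all $b\ne0$.

Let $\mathcal R$ be the group of signed $K\times K$ permutation matrices. Its order is $2^KK!\le2^t$.

A *particle* is a triple $(\omega,\theta,p)$ in $\mathcal Q=\mathbb F_2^r\times\{\pm1\}^K\times\mathbb Z_{4K}$, consisting of a memory, a heading and a position. Each of the following *commands* permutes $\mathcal Q$.

| Command | Parameters | Effect |
|---|---|---|
| $\mathrm{write}(s)$ | $s\in\mathcal S$ | $\omega\mapsto\omega+s$ |
| $\mathrm{turn}(a,R)$ | $a\in\mathcal A,\ R\in\mathcal R$ | $\theta\mapsto R\theta$ if $\langle a,\omega\rangle=1$; none otherwise |
| $\mathrm{move}(e_j)$ | $1\le j\le K$ | $p\mapsto p+\theta_j$ |

There are at most $2^{4t}$ commands. A *letter* is a command or its formal inverse. We write $\mathrm{move}(-e_j)$ for $\mathrm{move}(e_j)^{-1}$, so that $\mathrm{move}(v)$ adds $\langle v,\theta\rangle$ to the position.

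The free group $\Gamma$ on the commands acts on $\mathcal Q$ from the right. For a word $w$, let $\operatorname{disp}(w;\omega,\theta)\in\mathbb Z$ be the sum of the position increments of a particle that starts with memory $\omega$ and heading $\theta$. Put

$$
\mathcal D(w)=\tfrac12\,\mathbb E_{\omega,\theta}\operatorname{disp}(w;\omega,\theta)^2,
$$

where $\omega$ and $\theta$ are uniform.

Let $X$ be a finite quotient of $\Gamma$ in which no nontrivial element of length at most $2K^2$ becomes trivial. By Appendix A.1, we may take

$$
|X|\le2^{76tK^2}\le2^{t^2/12}.\tag{2}
$$

The group $\Gamma$ acts diagonally on $Y=X\times\mathcal Q$. Define

$$
\rho(y,y')=\min\big(K^2,\ \inf\{\operatorname{length}(w):yw=y'\}\big),\qquad \varphi(x,\omega,\theta,p)=\operatorname{dist}(p,4K\mathbb Z).
$$

Our dataset $(G_x)_{x\in X}$ is given by Lemma 5.1 with $Y_x=\{x\}\times\mathcal Q$. Its size is at most $C|X|^2|\mathcal Q|^3\le2^{7t^2}$, and distinct members are at distance at least $1$.

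**Lemma 5.2.** *For every $x\in X$, every letter $g$ and every word $w$ of $K$ letters,*

$$
\mathrm{GW}^2(G_x,G_{xg})\le2,\qquad \mathrm{GW}^2(G_x,G_{xw})\ge\mathcal D(w).
$$

### 5.3 From surrogates to simulators

**Definition 5.3 (Simulator).** A *simulator* consists of a finite set $\mathcal Z$ with a fully supported probability measure $\mu$, a function $h:\mathcal Z\to\mathbb R^k$ for some $k$, and a coupling $\pi_g$ of $\mu$ with itself for each letter $g$. We require that $\pi_{g^{-1}}$ be the transpose of $\pi_g$, and that the following hold.

- **(S1)** If $(Z,Z')\sim\pi_g$, then $\|h(Z')-h(Z)\|\le B$.
- **(S2)** If $w=g_1\cdots g_K$ and $Z_0,\dots,Z_K$ is the Markov chain with $(Z_{i-1},Z_i)\sim\pi_{g_i}$, then $\|h(Z_K)-h(Z_0)\|^2\ge\mathcal D(w)$.

**Lemma 5.4.** *An $\alpha$-surrogate of $(G_x)$ of size $n$ yields a simulator with $|\mathcal Z|\le|X|n^2$.*

A simulator matches the displacements only up to a large factor. Nevertheless, it must contain an accurate copy of the memory bit at each address.

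**Lemma 5.5.** *In every simulator there are functions $\xi$ and $u_a$, $a\in\mathcal A$, from $\mathcal Z$ to $\mathbb R^{K\times k}$ such that $\|\xi\|\le B$ and, for every $a$,*

$$
\|u_a\|\le2,\qquad \mathbb E\big[|\xi|\,|u_a|\big]\ge\frac16,\qquad \|u_a(Z')-\chi_a(s)u_a(Z)\|^2\le\frac{48}K .\tag{3}
$$

*In the last inequality, $s$ is uniform in $\mathcal S$ and $(Z,Z')\sim\pi_{\mathrm{write}(s)}$.*

The function $\xi$ does not depend on $a$. The middle inequality therefore prevents the simulator from storing different bits on disjoint sets of states. Many bits must be stored at once, and this is costly.

**Lemma 5.6.** *Every simulator has $|\mathcal Z|\ge2^{t^2/6}$.*

Lemmas 5.4 and 5.6, together with (2), show that every $\alpha$-surrogate of $(G_x)$ has size

$$
n\ge2^{t^2/24}.\tag{4}
$$

Theorem 4.1 follows by taking $t$ to be the largest even integer with $76tK^2\le\log_2M$. The hypothesis $\log M\ge C\alpha^8$ ensures that $t\ge1000K^2$, and then $t^2=\Theta(\alpha^{-8}\log^2M)$.

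## 6. Conclusions

Preserving the GW geometry of $M$ weighted graphs can require $M^{\Omega(\log M)}$ nodes at any fixed distortion, whatever method produces the small graphs. A guarantee of polynomial size must therefore use some structure of the data, such as the integer similarities of Proposition 4.5. Our results concern the worst case, and their constants are large, so they do not predict the behavior of benchmark datasets. We have determined the optimal size, up to the constant in the exponent, only for the datasets constructed here. It remains open whether other datasets need exponentially many nodes at constant distortion.

## A. Useful Facts

The facts in this appendix are standard. We include proofs in the forms that we use.

### A.1 Existence of $\mathcal A$, $\mathcal S$ and $X$

Choose the addresses one at a time, avoiding all sums of at most $2t-1$ earlier addresses, including the empty sum. There are at most $d^{2t-1}<2^r$ such sums, so this is always possible.

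Choose the $8^t$ members of $\mathcal S$ independently and uniformly. By Hoeffding's inequality, a fixed $b\neq0$ violates the bias bound with probability at most $2\exp(-2^t/8)<2^{-r}$. A union bound gives a valid list.

For $X$ we follow Margulis (1982). By Sanov's theorem, $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $U^\top$ freely generate a free group. Hence so do the matrices $U^jU^\top U^{-j}$, $1\le j\le2^{4t}$, and we assign one of them to each command. These matrices and their inverses have operator norm at most $27\cdot2^{8t}\le2^{9t}$. A nontrivial element of length at most $2K^2$ therefore gives an integer matrix different from $I$, with entries bounded by $2^{18tK^2}$. It remains different from $I$ modulo $2^{19tK^2}$. Let $X$ be the image of $\Gamma$ under this reduction. Then $|X|\le2^{76tK^2}$.

### A.2 PSD similarities and permutations

The next observation is the concavity principle used by Maron & Lipman (2018).

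**Lemma A.1.** *If $G$ and $G'$ have $N$ nodes, uniform masses and PSD similarities, then $\mathrm{GW}(G,G')=N^{-1}\min_{\mathbf P}|\mathbf S-\mathbf P\mathbf S'\mathbf P^\top|$, where $\mathbf P$ ranges over permutation matrices.*

*Proof.* The GW objective equals a constant minus $2|\mathbf S^{1/2}\mathbf T\mathbf S'^{1/2}|^2$. It is concave in $\mathbf T$, so it attains its minimum at an extreme coupling. By Birkhoff's theorem, the extreme couplings are the matrices $\mathbf P/N$. ∎

### A.3 Drift of a stationary Markov chain

**Lemma A.2.** *Let $(W_i)$ be a stationary Markov chain on a finite set, and write $\Delta f=f(W_1)-f(W_0)$. Let $h$ be an $\mathbb R^k$-valued function with $\|\Delta h\|\le B$. Then there is an $\mathbb R^k$-valued function $f$ with $\|f\|\le1$, $\|\Delta f\|^2\le2/K$ and*

$$
\mathbb E\langle f(W_0),\Delta h\rangle\ge\frac{\|h(W_K)-h(W_0)\|-B\sqrt K}{5K}.
$$

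*Proof.* Let $P$ be the transition operator on the support of the stationary law. Stationarity gives $\mathbb E\langle g,(I-P)g\rangle=\frac12\|\Delta g\|^2\ge0$ for every $g$. Hence the equation $g+K(I-P)g=Ph-h$ has a solution $g$. Define $Q\ge0$ by

$$
Q^2=\mathbb E\langle g(W_0),\Delta h\rangle=\|g\|^2+\tfrac K2\|\Delta g\|^2 .
$$

The function $\tilde h=h+Kg$ satisfies $P\tilde h-\tilde h=g$. Thus $\tilde h(W_K)-\tilde h(W_0)-\sum_{i<K}g(W_i)$ is a sum of $K$ martingale differences, each of norm at most $\|\Delta\tilde h\|\le B+Q\sqrt{2K}$. Consequently,

$$
\|h(W_K)-h(W_0)\|\le2KQ+KQ+\sqrt K\big(B+Q\sqrt{2K}\big)\le5KQ+B\sqrt K .
$$

Take $f=g/Q$, or $f=0$ if $Q=0$. ∎

### A.4 A fidelity inequality

**Lemma A.3.** *Let $V_1,V_2$ be random vectors of the same dimension on a finite probability space, with $\|V_i\|=1$. Put $\Sigma_i=\mathbb EV_iV_i^\top$. Then $(\mathbb E\langle V_1,V_2\rangle)^2\le\operatorname{Tr}(\Sigma_1^{1/2}\Sigma_2^{1/2})$.*

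*Proof.* Polar decomposition gives $\mathbb EV_1V_2^\top=\Sigma_1^{1/2}O\Sigma_2^{1/2}$ for a contraction $O$. By Cauchy–Schwarz,

$$
|\mathbb E\langle V_1,V_2\rangle|\le|\Sigma_2^{1/4}\Sigma_1^{1/4}|\cdot|\Sigma_1^{1/4}O\Sigma_2^{1/4}| .
$$

The square of the first factor is $\operatorname{Tr}(\Sigma_1^{1/2}\Sigma_2^{1/2})$. The second factor is at most $(\operatorname{Tr}\Sigma_1\operatorname{Tr}\Sigma_2)^{1/4}=1$, by Hölder's inequality for Schatten norms. ∎

## B. Proofs of the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Start from the complete graph on $Y$ with edge lengths $\rho$. Replace each vertex $y$ by a path on $|Y|-1$ vertices with edges of length zero, and attach one original edge to each vertex of the path. Name one vertex of this path $y$. The resulting connected graph $\mathcal B$ has $O(|Y|^2)$ vertices, maximum degree at most three, and edge lengths $\ell_e\ge0$.

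For an edge set $J$, viewed as a vector over $\mathbb F_2$, let $\ell(J)$ be its length and $\partial J$ the formal sum of its vertices of odd degree. An edge set with $\partial J=y+y'$ contains a path from $y$ to $y'$. Therefore

$$
\min\{\ell(J):\partial J=y+y'\}=\rho(y,y').\tag{5}
$$

For each $y\in Y$ we build a connected colored graph $\mathcal C_y$ whose nodes carry real *potentials*.

- Each edge $e$ of $\mathcal B$ gives two nodes $(e,0)$ and $(e,1)$ of color $e$, with potentials $0$ and $\sqrt{\ell_e}$.
- Each vertex $v$ of $\mathcal B$ gives a node $(v,\beta)$ for every assignment $\beta$ of bits to the edges at $v$ with parity $1_{\{v=y\}}$. This node has color $v$ and potential $0$, and it is adjacent to the nodes $(e,\beta_e)$.
- A hub with its own color and potential $\varphi(y)$ is adjacent to all other nodes.

A color-preserving isomorphism $\mathcal C_y\to\mathcal C_{y'}$ sends $(e,i)$ to $(e,i+J_e)$ for some $J$. Adjacency then forces it to send $(v,\beta)$ to $(v,\beta+J|_v)$. This defines an isomorphism exactly when $\partial J=y+y'$. The sum of the squared changes of potential is $\ell(J)+(\varphi(y)-\varphi(y'))^2$.

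Now take the disjoint union of the $\mathcal C_y$ over $y\in Y_x$. It has $N\le Cq|Y|^2$ nodes, and $N$ does not depend on $x$. Isomorphisms between two such unions match their components. By (5), the least sum of squared changes of potential over color-preserving isomorphisms is $q$ times the right side of (1).

Let $\mathbf M_x$ be the adjacency matrix of the union, with the colors written on the diagonal as distinct positive integers. Let $\mathbf F_x$ be the diagonal matrix of potentials. Set

$$
\mathbf S_x=\frac N{\sqrt q}\big(L\mathbf M_x+\mathbf F_x+\mathbf 1\mathbf 1^\top+L'\mathbf I\big).
$$

Here $L>4\max_x|\mathbf F_x|$, and $L'$ is large enough to make every $\mathbf S_x$ entrywise positive and diagonally dominant. These matrices define standard graphs, and Lemma A.1 applies.

The last two summands are invariant under permutations. Apart from the factor $N/\sqrt q$, a color-preserving isomorphism gives a difference of norm at most $2\max_x|\mathbf F_x|$. Any other permutation gives a difference of norm at least $L-2\max_x|\mathbf F_x|$, which is larger. The minimum is thus attained at an isomorphism, and (1) follows. ∎

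### B.2 Proof of Lemma 5.2

For the first bound, take $\sigma y=yg$ in (1). Each of the two terms is at most $1$.

For the second bound, let $y\in Y_x$ and $y'\in Y_{xw}$. If $\rho(y,y')<K^2$, then $y'=yw'$ for a word $w'$ of length less than $K^2$. The element $w'w^{-1}$ has length at most $2K^2$ and is trivial in $X$. It is therefore trivial in $\Gamma$, and $y'=yw$. Otherwise $\rho(y,y')=K^2\ge(\varphi(y)-\varphi(yw))^2$. In both cases, matching $y$ to $y'$ costs at least $(\varphi(y)-\varphi(yw))^2$.

The function $\varphi$ has slope $\pm1$ in $p$, with two turning points on $\mathbb Z_{4K}$. Since $|\operatorname{disp}(w;\omega,\theta)|\le K$, we have $|\varphi(y)-\varphi(yw)|=|\operatorname{disp}(w;\omega,\theta)|$ for at least half of the starting positions $p$. Averaging over $y$ proves the claim. ∎

### B.3 Proof of Lemma 5.4

Let $H_x$ have similarities $S^x$ and masses $m^x$. After multiplying all similarities by a common factor, we may assume that $\lambda=1$ in Definition 3.1. Let $\mathcal Z$ consist of the triples $(x,i,j)$, where $i$ and $j$ are nodes of $H_x$. Put

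$$
\mu(x,i,j)=m^x_im^x_j/|X|,\qquad h(x,i,j)=S^x_{ij}.
$$

For each command $g$ and each $x$, fix an optimal coupling $\mathbf T^{x,g}$ between $H_x$ and $H_{xg}$. Define

$$
\pi_g\big((x,i,j),(xg,i',j')\big)=T^{x,g}_{ii'}\,T^{x,g}_{jj'}/|X|,
$$

and let $\pi_{g^{-1}}$ be its transpose. Under either coupling,

$$
\|h(Z')-h(Z)\|^2=\mathbb E_x\mathrm{GW}^2(H_x,H_{xg})\le2\alpha^2\le B^2,
$$

which is (S1).

For (S2), condition on the initial index $x$. Along the word $w$, the two node coordinates evolve independently with the same transition matrices. Their endpoint pairs are therefore independent samples from a single coupling of $m^x$ and $m^{xw}$. The conditional mean of $|h(Z_K)-h(Z_0)|^2$ is the GW objective at this coupling. It is at least $\mathrm{GW}^2(H_x,H_{xw})\ge\mathcal D(w)$. ∎

### B.4 Proof of Lemma 5.5

For $(Z,Z')\sim\pi_{\mathrm{move}(e_j)}$, put $\xi_j(Z)=\mathbb E[h(Z')-h(Z)\mid Z]$. Let $\xi$ be the matrix with rows $K^{-1/2}\xi_j$. By (S1), $\|\xi\|\le B$. Now fix an address $a$.

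**Step 1: a test chain.** We define a Markov chain on triples $W=(Z,\iota,v)$, where $\iota\in\mathbb F_2$ and $v\in\{\pm e_1,\dots,\pm e_K\}$. Each step has one of three types, chosen with probability $1/3$ each.

- Choose a uniform letter $\mathrm{write}(s)^{\pm1}$, and add $\langle a,s\rangle$ to $\iota$.
- Choose a uniform letter $\mathrm{turn}(a,R)^{\pm1}$ with the fixed address $a$. If $\iota=1$, replace $v$ by $R^{\pm1}v$.
- Choose the letter $\mathrm{move}(v)$.

In each case $Z$ moves according to the coupling of the chosen letter. The product of $\mu$ and the uniform laws of $\iota$ and $v$ is stationary, and we start from this law. We regard $h$ as a function of $W$.

The letters and the pairs $(\iota,v)$ are generated without reference to $Z$, so (S2) applies conditionally on them. Consider a particle with $\langle a,\omega\rangle=\iota$ at time zero. Half of all particles have this property, since $a\ne0$. The equality persists along the word, and $\langle v,\theta\rangle\in\{\pm1\}$ stays constant. The absolute displacement of this particle is therefore the number of moves, whose mean is $K/3$. Hence

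$$
\|h(W_K)-h(W_0)\|^2\ge\tfrac14(K/3)^2=(K/6)^2 .
$$

Lemma A.2 now gives a function $f$ with

$$
\|f\|\le1,\qquad\|\Delta f\|^2\le2/K,\qquad\mathbb E\langle f(W_0),\Delta h\rangle\ge\tfrac1{30}-\tfrac\eta5 .\tag{6}
$$

Let $\psi_\iota(Z)\in\mathbb R^{K\times k}$ be the matrix with rows

$$
\frac{f(Z,\iota,e_j)-f(Z,\iota,-e_j)}{2\sqrt K},\qquad 1\le j\le K.
$$

The odd part of $v\mapsto f(Z,\iota,v)$ is $\sqrt K\,v^\top\psi_\iota(Z)$, and its mean square over $v$ is $|\psi_\iota(Z)|^2$. Taking the odd part is an orthogonal projection, so $\|\psi_0\|^2+\|\psi_1\|^2\le2$. We define $u_a=\psi_0-\psi_1$. Then $\|u_a\|\le2$.

**Step 2: the effect of writes and turns.** An uninverted write occurs with probability $1/6$, and so does an uninverted turn. Conditionally on either event, $\mathbb E|\Delta f|^2\le12/K$. Take odd parts in $v$ and sum over the two values of $\iota$. For uniform $s$ and $(Z,Z')\sim\pi_{\mathrm{write}(s)}$, this gives

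$$
\sum_{\iota}\|\psi_{\iota+\langle a,s\rangle}(Z')-\psi_\iota(Z)\|^2\le24/K.\tag{7}
$$

For uniform $R$ and $(Z,Z')\sim\pi_{\mathrm{turn}(a,R)}$, it gives

$$
\|\psi_0(Z')-\psi_0(Z)\|^2+\|\psi_1(Z')-R\psi_1(Z)\|^2\le24/K.\tag{8}
$$

Up to sign, $u_a(Z')-\chi_a(s)u_a(Z)$ is the difference of the two expressions inside the norms in (7). This proves the last inequality of (3).

**Step 3: the drift comes from moves.** Conditionally on a write step, or on a turn step, the pair $(W_0,W_1)$ is exchangeable. This is because inverse letters use transposed couplings. For each of these two types,

$$
\mathbb E[\langle f(W_0),\Delta h\rangle\mid\text{type}]=-\tfrac12\mathbb E[\langle\Delta f,\Delta h\rangle\mid\text{type}]\le\tfrac12\sqrt{6/K}\,B\le1.3\eta .
$$

A move with $v=e_j$ contributes $\mathbb E\langle f(Z,\iota,e_j),\xi_j(Z)\rangle$. For a move with $v=-e_j$, replace $f(W_0)$ by $f(W_1)$ and reverse time. Its contribution becomes $-\mathbb E\langle f(Z,\iota,-e_j),\xi_j(Z)\rangle$. The replacement changes the expectation conditional on a move by at most $\frac12\sqrt{12/K}\,B\le1.8\eta$. Thus

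$$
\mathbb E[\langle f(W_0),\Delta h\rangle\mid\text{move}]\le\tfrac12\mathbb E\langle\psi_0+\psi_1,\xi\rangle+1.8\eta .
$$

By (6), the three conditional expectations sum to at least $\frac1{10}-0.6\eta$. Therefore

$$
\mathbb E\big[|\xi|\,|\psi_0+\psi_1|\big]\ge\tfrac15-10\eta .\tag{9}
$$

**Step 4: turns make $\psi_0$ and $\psi_1$ nearly orthogonal at most states.** For $K\times k$ matrices $A_0,A_1$, define

$$
\Psi(A_0,A_1)=\big|\,|A_0+A_1|-|A_0-A_1|\,\big| .
$$

This function is $2$-Lipschitz. It vanishes when $A_0=0$, and otherwise

$$
\Psi(A_0,A_1)=\frac{4|\langle A_0,A_1\rangle|}{|A_0+A_1|+|A_0-A_1|}\le\frac{2|\langle A_0,A_1\rangle|}{|A_0|}.
$$

The entries of a uniform $R\in\mathcal R$ are centered and uncorrelated, with variance $1/K$. Hence $\mathbb E_R\langle A_0,RA_1\rangle^2=|A_0A_1^\top|^2/K$, and $\mathbb E_R\Psi(A_0,RA_1)^2\le4|A_1|^2/K$.

In (8), $Z'$ has law $\mu$ and $Z$ is independent of $R$. It follows that

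$$
\|\Psi(\psi_0,\psi_1)\|\le\big\|\Psi\big(\psi_0(Z),R\psi_1(Z)\big)\big\|+2\sqrt{24/K}\le\sqrt{8/K}+2\sqrt{24/K}\le13/\sqrt K .
$$

Combining this with (9) and Cauchy–Schwarz gives $\mathbb E[|\xi||u_a|]\ge\frac15-23\eta\ge\frac16$. ∎

### B.5 Proof of Lemma 5.6

Throughout, $s$ is uniform in $\mathcal S$ and $(Z,Z')\sim\pi_{\mathrm{write}(s)}$. Collect the functions of Lemma 5.5 into the block vector $F=d^{-1/2}(u_a)_{a\in\mathcal A}$. Let $\Lambda_s$ be the operator that multiplies block $a$ by $\chi_a(s)$. By (3),

$$
\|F\|\le2,\qquad\mathbb E\Big[|\xi|\,d^{-1/2}\sum_a|F_a|\Big]\ge\frac16,\qquad\|F(Z')-\Lambda_sF(Z)\|\le\frac7{\sqrt K}.\tag{10}
$$

**Step 1: removing large blocks.** Let $\kappa=d^{-3/8}$. Obtain $\tilde F$ by projecting each block of $F$ onto the ball of radius $\kappa|F|$ about the origin. The map $F\mapsto\tilde F$ commutes with $\Lambda_s$.

This map is also $2$-Lipschitz. Indeed, suppose that $|F|\le|F'|$. Projection at the common radius $\kappa|F'|$ is $1$-Lipschitz. Lowering the radius to $\kappa|F|$ changes at most $\kappa^{-2}$ projected blocks of $F$, each by at most $\kappa(|F'|-|F|)$.

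The norms of the blocks larger than $\kappa|F|$ sum to at most $|F|/\kappa$. Hence

$$
d^{-1/2}\sum_a|F_a|\le|\tilde F|+d^{-1/8}|F|,
$$

and (10) gives $\|\tilde F\|\ge\frac1{6B}-2d^{-1/8}$.

Let $V=\tilde F$ where $|\tilde F|\ge d^{-1/8}|F|$, and let $V=0$ elsewhere. Then $\|V-\tilde F\|\le2d^{-1/8}$, and $|V_a|\le d^{-1/4}|V|$ at every state. Since $4d^{-1/8}\le K^{-1/2}=\eta/B$, we obtain

$$
\|V\|\ge\frac{1/6-\eta}{B}\ge\frac1{7B},\qquad\|V(Z')-\Lambda_sV(Z)\|\le\frac{14}{\sqrt K}+4d^{-1/8}\le\frac{15\eta}B .
$$

The ratio of the second norm to the first is at most $0.105$. After rescaling $V$, we therefore have

$$
\|V\|=1,\qquad|V_a|^2\le2^{-t/2}|V|^2,\qquad\mathbb E\langle V(Z'),\Lambda_sV(Z)\rangle\ge2^{-1/2}.\tag{11}
$$

**Step 2: a tensor power.** Put $\Phi=|V|^{1-t}V^{\otimes t}$, with $\Phi=0$ where $V=0$. Put also $U_s=\Lambda_s^{\otimes t}$ and $\Sigma=\mathbb E\Phi\Phi^\top$. Then $\operatorname{Tr}\Sigma=1$ and $\operatorname{rank}\Sigma\le|\mathcal Z|$.

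Write $\langle V(Z'),\Lambda_sV(Z)\rangle=\gamma\zeta$, where $\gamma=|V(Z')||V(Z)|$ and $|\zeta|\le1$. We have $\mathbb E\gamma\le1$, and $t$ is even. Hölder's inequality and (11) give

$$
\mathbb E\langle\Phi(Z'),U_s\Phi(Z)\rangle=\mathbb E[\gamma\zeta^t]\ge(\mathbb E[\gamma\zeta])^t\ge2^{-t/2}.
$$

Apply Lemma A.3 conditionally on $s$, and then Jensen's inequality. This yields

$$
2^{-t}\le\mathbb E_s\operatorname{Tr}\big(\Sigma^{1/2}U_s\Sigma^{1/2}U_s\big).\tag{12}
$$

The blocks of $\Phi$ are indexed by tuples $(a_1,\dots,a_t)\in\mathcal A^t$. For $b\in\mathbb F_2^r$, let $\Pi_b$ be the projection onto the blocks with $a_1+\dots+a_t=b$. Then $U_s=\sum_b\chi_b(s)\Pi_b$, so the right side of (12) equals

$$
\sum_{b,b'}\mathbb E_s[\chi_{b+b'}(s)]\,|\Pi_b\Sigma^{1/2}\Pi_{b'}|^2 .
$$

Since $|\Sigma^{1/2}|^2=1$, the bias bound shows that the terms with $b\ne b'$ contribute at most $2^{-t-1}$. The matrix $\Pi_b\Sigma^{1/2}\Pi_b$ is PSD, and its operator norm is at most $|\Sigma^{1/2}\Pi_b|=\sqrt{\operatorname{Tr}(\Pi_b\Sigma)}$. Therefore

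$$
2^{-t-1}\le\sum_b|\Pi_b\Sigma^{1/2}\Pi_b|^2\le\operatorname{Tr}(\Sigma^{1/2})\max_b\sqrt{\operatorname{Tr}(\Pi_b\Sigma)}\le\sqrt{|\mathcal Z|\max_b\operatorname{Tr}(\Pi_b\Sigma)} .\tag{13}
$$

**Step 3: each sum $b$ carries little mass.** Fix a state with $V\ne0$. The ratio $|\Pi_b\Phi|^2/|V|^2$ is the probability that $a_1+\dots+a_t=b$, where the $a_i$ are drawn independently with probabilities $|V_a|^2/|V|^2\le2^{-t/2}$.

Any $2t$ addresses are linearly independent, so at most one set $O_b$ of at most $t$ addresses has sum $b$. If there is no such set, the probability is zero. Otherwise, on the event in question, every address outside $O_b$ occurs an even number of times. At least $t/2$ indices $i$ then satisfy

$$
a_i\in O_b\cup\{a_1,\dots,a_{i-1}\}.
$$

Given the earlier draws, this inclusion has probability at most $2t\cdot2^{-t/2}$. Take a union bound over the sets of $t/2$ indices, and average over the states. The result is

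$$
\operatorname{Tr}(\Pi_b\Sigma)\le2^t\big(2t\,2^{-t/2}\big)^{t/2}\le2^{-t^2/5}.
$$

By (13), $|\mathcal Z|\ge2^{t^2/5-2t-2}\ge2^{t^2/6}$. ∎

## C. Proofs of the Remaining Results in Section 4

### C.1 Proof of Theorem 4.2

Choose an integer $l$ with $(1-\varepsilon)^l<1/168$. Take the dataset of Section 5 for distortion $\alpha^l$ and a large even $t$. Let $n_j$ be the least size of an $\alpha^j$-surrogate of it. By the size bound in Section 5.2 and by (4),

$$
2^{7t^2}\ge n_0\ge n_1\ge\dots\ge n_l\ge2^{t^2/24}.
$$

If $n_{j+1}<n_j^{1-\varepsilon}$ held for all $j<l$, we would get $n_l<2^{7t^2/168}=2^{t^2/24}$. Hence $n_{j+1}\ge n_j^{1-\varepsilon}$ for some $j<l$.

Take as the new dataset an $\alpha^j$-surrogate of size $N=n_j$. Any $\alpha$-surrogate of it is an $\alpha^{j+1}$-surrogate of the original dataset, and so has size at least $N^{1-\varepsilon}$. The number of members is at most $2^{76tK^2}$, where $t\le\sqrt{24\log_2N}$ and $K$ depends only on $\alpha$ and $\varepsilon$. Letting $t$ grow gives infinitely many $N$. ∎

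### C.2 Proof of Theorem 4.4

Use the graph $\mathcal B$ of Appendix B.1 for the space $Y$ of Section 5.2, and fix $y_0\in Y$. Choose $y$ uniformly in $Y_x$, and then $J$ uniformly among the edge sets with $\partial J=y+y_0$. Let $\nu_x$ be the law of the point $\big((\sqrt{\ell_e}J_e)_e,\varphi(y)\big)$.

The squared distance between two such points is $\ell(J+J')+(\varphi(y)-\varphi(y'))^2$, and $\partial(J+J')=y+y'$. By (5) and Birkhoff's theorem, $W_2^2(\nu_x,\nu_{x'})$ is at least the right side of (1). Equality is attained by matching $y$ to $\sigma y$ for an optimal $\sigma$, and adding to $J$ a shortest path between them. Thus $W_2(\nu_x,\nu_{x'})=\mathrm{GW}(G_x,G_{x'})$.

Suppose that measures with at most $n$ atoms each reproduce these distances with distortion $\alpha$. Repeat Appendix B.3 with states $(x,i)$, where $i$ is an atom of the measure indexed by $x$ and $h(x,i)$ is its location. Use optimal $W_2$ couplings for the transitions. This gives a simulator with at most $|X|n$ states. Lemma 5.6 and (2) yield $n\ge2^{t^2/12}$, and we choose $t$ as for Theorem 4.1. ∎

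### C.3 Proof of Theorem 4.3

We first turn bounded measures into bounded networks. The argument uses the robust asymmetry of random graphs, as in O'Donnell et al. (2014).

**Lemma C.1.** *Let $k$ be large enough, and give $[-1,1]^k$ the metric $|u-u'|/\sqrt k$. One can assign to each finitely supported probability measure $\nu$ on this cube a network $G_\nu$ with symmetric similarities in $[-1,1]$, so that $\mathrm{GW}^2(G_\nu,G_{\nu'})=\frac{\kappa^2}2W_2^2(\nu,\nu')$, where $\kappa=1/64$.*

*Proof.* Let $A$ be a uniformly random symmetric $k\times k$ sign matrix, extended by zeros to an additional index $*$. Consider maps $\sigma,\tau:[k]\to[k]\cup\{*\}$, and let $s$ be the larger of their numbers of non-fixed points. We claim that some $A$ satisfies

$$
\#\{(i,j):A_{ij}\ne A_{\sigma i,\tau j}\}\ge s(k-1)/16\quad\text{for all }\sigma,\tau.\tag{14}
$$

By symmetry, assume that $\sigma$ has $s\ge1$ non-fixed points. At least $s(k-1)$ pairs $(i,j)$ have $\sigma i\notin\{i,j\}$. Keep one of them for each unordered pair, and draw the arrow $\{i,j\}\to\{\sigma i,\tau j\}$. These arrows have distinct tails and are not loops. Deleting one arrow from each cycle leaves a forest with at least $s(k-1)/4$ arrows.

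Along a forest, the disagreements are independent, and each has probability at least $1/2$. By Hoeffding's inequality, (14) fails for the given maps with probability at most $e^{-s(k-1)/32}$. There are at most $(k+1)^{4s}$ pairs of maps for each $s$, so a union bound proves the claim. Fix such an $A$.

The network $G_\nu$ has $k$ *anchor* nodes of mass $1/(2k)$, and a node of mass $\nu(u)/2$ for each atom $u$. The similarity is $A_{ij}$ between anchors $i$ and $j$, is $\kappa u_i$ between anchor $i$ and atom $u$, and is $0$ between atoms. Fixing the anchors and coupling the atoms optimally costs $\frac{\kappa^2}2W_2^2(\nu,\nu')$.

Conversely, take any coupling, and let $\beta$ be the fraction of anchor mass that is not sent to the same anchor. Draw $\sigma$ and $\tau$ independently from the conditional laws of the partners of the anchors, recording atoms as $*$. Then $\mathbb Es\ge k\beta$, and each disagreement in (14) gives a squared difference of at least $1/4$. Pairs of anchors therefore contribute at least

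$$
\frac1{4k^2}\cdot\frac14\cdot\frac{k\beta(k-1)}{16}\ge\frac\beta{512}.
$$

At most a fraction $\beta$ of the atom mass is sent to anchors, and $(u_i-u_i')^2\le4$. Completing the partial coupling of the atoms, and restoring the displaced anchor mass, each changes the mean of $(u_i-u_i')^2$ by at most $4\beta$. Pairs consisting of an anchor and an atom thus contribute at least $\frac{\kappa^2}2(W_2^2(\nu,\nu')-8\beta)$. Since $4\kappa^2\le1/512$, the lemma follows. ∎

To prove the theorem, take the dataset of Section 5 with $\alpha=6$, so that $K$ is an absolute constant. We modify the measures of Appendix C.2.

Let $\zeta$ be a random edge set of $\mathcal B$ with independent coordinates and $\mathbb E(-1)^{\zeta_e}=(1-K^{-2})^{\ell_e}$. Its probabilities are rational, because the lengths $\ell_e$ are integers. Map $(y,J)$ to a point of $[-1,1]^k$, for a suitable large $k$, as follows. Half of the coordinates list the values $(-1)^{\langle J,\zeta\rangle}$, with multiplicities proportional to the probability of $\zeta$. The other half all equal $\varphi(y)/(2K)$. The normalized squared distance between two such points is

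$$
1-(1-K^{-2})^{\ell(J+J')}+\frac{(\varphi(y)-\varphi(y'))^2}{8K^2}.
$$

The function $\ell\mapsto1-(1-K^{-2})^\ell$ is increasing. For integers $0\le\ell\le K^2$, it lies between $\ell/(2K^2)$ and $\ell/K^2$. By the argument of Appendix C.2, the resulting measures $\tilde\nu_x$ satisfy

$$
\frac{\mathrm{GW}^2(G_x,G_{x'})}{8K^2}\le W_2^2(\tilde\nu_x,\tilde\nu_{x'})\le\frac{\mathrm{GW}^2(G_x,G_{x'})}{K^2}.
$$

Apply Lemma C.1 and replace each similarity $S_{ij}$ by $(S_{ij}+1)/2$. We obtain a $\sqrt8$-surrogate of $(G_x)$ with similarities in $[0,1]$, whose distinct members are at distance at least $\kappa/(8K)$.

Set $\varepsilon_0=\kappa/(24K)$. A dataset that reproduces these distances within $\varepsilon_0$ changes each of them by a factor in $[2/3,4/3]$. It is therefore a $2\sqrt8$-surrogate of $(G_x)$. Since $2\sqrt8<6$, the bound (4) applies, and choosing $t$ as for Theorem 4.1 completes the proof. ∎

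### C.4 Proof of Proposition 4.5

Identify members at distance zero. We may assume that at least two members remain.

For part 1, every integer $z$ with $|z|\le w$ satisfies $|z|\le z^2\le w|z|$. Hence $\mathrm{GW}_1\le\mathrm{GW}^2\le w\,\mathrm{GW}_1$ on the dataset. Apply Lemma 5.1 with $Y$ equal to the dataset, $\rho=\mathrm{GW}_1$, $\varphi=0$ and singleton sets $Y_x$. The resulting standard graphs have $O(M^2)$ nodes, and their squared distances equal $\rho$.

For part 2, every metric on $M$ points embeds in $\mathbb R^k$ with $k=O(\log M)$ and distortion $O(\log M)$ (Bourgain, 1985; Johnson & Lindenstrauss, 1984). Write the coordinates of each point above the diagonal of a symmetric matrix of order $n=O(\sqrt k)$, padding with zeros. Add $L\operatorname{diag}(1,\dots,n)$ and use uniform masses. For large $L$, the matrices are PSD and the optimal permutation in Lemma A.1 is the identity. The GW distances are then $\sqrt2/n$ times the Euclidean distances. ∎
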